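\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\order}[1]{\mathcal{O}(#1)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short and Corrected Convergence Proof for Quantized and Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized Asynchronous Federated Learning (QAFeL), due to Ortega and Jafarkhani, combines local steps, stale updates and quantization in both directions.
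We give a short proof of its convergence on non-convex objectives.
The published theorem cannot be proved exactly as printed: with heterogeneous clients it fails on one-dimensional quadratics, even under full participation.
We prove it with the missing heterogeneity terms restored, for arbitrary client arrivals, under weaker step-size conditions, and with no published constant increased.
The restored terms are necessary.
When they are small, and in particular for homogeneous clients, the published inequality follows verbatim.
The proof measures whole trajectories in one Hilbert norm, so that staleness, the hidden state and local drift are all handled by the triangle inequality.
The $\order{1/\sqrt T}$ rate survives for independent or periodic arrivals whose frequencies match the weights of the objective.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stays with the clients that own it~\cite{fedavg}.
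Clients run stochastic gradient descent (SGD) locally, and a server combines their updates.
Since clients differ in speed and have limited bandwidth, it is useful to accept late updates and to compress every message.

QAFeL~\cite{QAFeL} does both.
Its gradients are therefore evaluated at points that differ from the server model for three reasons: they are stale, they start from a compressed copy of the model, and they drift during local training.
This paper shows that one linear inequality controls all three effects.
It also repairs the way client heterogeneity enters the main theorem of~\cite{QAFeL}.

\subsection{Related work}

\subsubsection{Asynchronous Federated Learning}
FedBuff~\cite{FedBuff} introduced buffered asynchronous aggregation, and Toghani and Uribe~\cite{toghani} analyzed it without bounded gradients.
QAFeL was first analyzed with bounded gradients~\cite{QAFeLworkshop} and then without them in \cite[Theorem III.7]{QAFeL}.
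The latter is the closest work to ours, and we know of no other proof of its statement.
Yang, Hou and Wu~\cite{yang} study a different asynchronous method, with error feedback on the uplink.

\subsubsection{Delays and Quantization as Perturbations}
Viewing a stale model as a perturbed iterate is an idea of Mania et al.~\cite{mania}.
Stich and Karimireddy~\cite{EFframework} treat delays, compression and local steps from this common viewpoint.
The hidden-state recursion of QAFeL also appears in EF21-P~\cite{EF21P}.
Like \cite{lian,QAFeL}, we pay for the perturbation with the negative square left by the polarization identity.
Bounding whole sequences in terms of one another is the small-gain method, used in distributed optimization in~\cite{diging}.

\subsubsection{The Cost of Heterogeneity}
The effects that are missing from \cite{QAFeL} are known for other algorithms.
Unequal client contributions change the objective being minimized~\cite{fednova}, and asynchronous SGD with arbitrary delays has an error floor due to heterogeneity~\cite{mishchenko}.
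Unbiased quantization turns heterogeneity into variance~\cite{stichhet}.
Wang and Ji~\cite{wangji} capture arbitrary participation in a single term, averaged over windows of rounds; Appendix~\ref{app:balanced} borrows this idea.

\subsection{Contributions}
Table~\ref{tab:comp} compares the two analyses of QAFeL.
\begin{table}[htbp]
\centering
\caption{Comparison of the two proofs.}
\label{tab:comp}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{QAFeL} & This work \\ \hline
Local drift & unrolled recursion & triangle inequality \\ \hline
Hidden state & geometric series & one linear inequality \\ \hline
Sums of stale gradients & needed & not needed \\ \hline
Auxiliary statements & five & two \\ \hline
Step-size conditions & three & two, weaker \\ \hline
Drift constant & $80$ & $20$ \\ \hline
\end{tabular}
\end{table}
Our results are the following.
\begin{enumerate}
\item We give a short, self-contained proof of a convergence bound for QAFeL (Theorem~\ref{thm:main}).
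It allows unbounded gradients, biased server quantizers and arbitrary arrivals.
\item We recover the inequality of \cite{QAFeL}, with its own constants and step sizes, under an explicit condition on the heterogeneity (Corollary~\ref{cor:published}).
\item We show that this inequality is false without some such condition, and that our added terms are needed (Section~\ref{sec:results}).
\item We obtain the $\order{1/\sqrt T}$ rate for non-uniform arrivals, both random (Corollary~\ref{cor:rate}) and periodic (Proposition~\ref{prop:balanced}).
\end{enumerate}

Section~\ref{sec:system} recalls the algorithm, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:results} gives the counterexamples.
The two lemmas used in the main proof are in Appendix~\ref{app:lemmas}.

\section{System model} \label{sec:system}

We use the quantizers and the algorithm of \cite{QAFeL} unchanged.

\subsection{Quantizer model}
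\begin{definition*}
A possibly random map $Q:\mathbb R^d\to\mathbb R^d$ is a quantizer with parameter $\delta\in(0,1]$ if $\E\norm{Q(v)-v}^2\le(1-\delta)\norm v^2$ for all $v$.
It is unbiased if $\E Q(v)=v$ for all $v$.
\end{definition*}
The client quantizer $Q_c$ is unbiased and has parameter $\delta_c$.
The server quantizer $Q_s$ has parameter $\delta_s$ and may be biased.

\subsection{The algorithm}
The server holds a model $x^t$, and all nodes share a hidden state $\hat x^t$, with $\hat x^0=x^0$ fixed.
Server step $t$ consumes a buffer of $K$ updates.
The client in slot $k$ of this buffer has loss $F^t_k$ and staleness $\tau^t_k\in\{0,\dots,t\}$.
It has computed
\begin{equation}
y^t_{k,0}=\hat x^{t-\tau^t_k},\qquad y^t_{k,p+1}=y^t_{k,p}-\eta_\ell\, g^t_{k,p},
\end{equation}
for $0\le p<P$, where $g^t_{k,p}$ is a stochastic gradient of $F^t_k$ at $y^t_{k,p}$.
The updates are then
\begin{align}
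x^{t+1}&=x^t-\frac{\eta_g}{K}\sum_{k=1}^K Q_c\big(y^t_{k,0}-y^t_{k,P}\big),\\
\hat x^{t+1}&=\hat x^t+Q_s(x^{t+1}-\hat x^t).
\end{align}

The \emph{schedule} is the list of the clients and stalenesses in all slots.
It may be deterministic or random.
As is implicit in \cite{QAFeL}, every gradient and quantizer call uses its own random seed, independent of the other seeds and of the schedule.

\section{Algorithm analysis} \label{sec:analysis}

We first state the assumptions and the published claim, and then prove the corrected bound.

\subsection{Problem formulation}
The objective is $f=\sum_{n=1}^N w_nF_n$, where Client $n$ has loss $F_n$ and weight $w_n$.
The assumptions are those used in \cite{QAFeL}.

\begin{assumption}[Stochastic gradients] \label{ass:first}
A stochastic gradient of $F_n$ at $x$ has mean $\nabla F_n(x)$ and variance at most $\sigma_\ell^2$.
\end{assumption}
\begin{assumption}[Smoothness]
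The gradients of all $F_n$ and of $f$ are $L$-Lipschitz.
For $f$ this is automatic when the weights form a probability vector.
\end{assumption}
\begin{assumption}[Bounded heterogeneity]
For all $t$ and $x$,
$\frac1K\sum_k\norm{\nabla F^t_k(x)-\nabla f(x)}^2\le B$.
This is the weaker of the two versions in \cite{QAFeL}.
\end{assumption}
\begin{assumption}[Bounded staleness] \label{ass:last}
All $\tau^t_k$ are at most an integer $\tau$, which \cite{QAFeL} denotes by $\tau_{\max,K}$.
\end{assumption}

The goal is to bound $G^2\coloneqq\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x^t)}^2$.
Table~\ref{tab:notation} defines our abbreviations.
\begin{table}[htbp]
\centering
\caption{Abbreviations.}
\label{tab:notation}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||l|}
\hline
$\gamma=\eta_g\eta_\ell P$ & effective step size \\ \hline
$M=\tau^2+8/\delta_s^2$ & squared effective delay \\ \hline
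$a=L\gamma\sqrt M$ & size of the lag \\ \hline
$h=LP\eta_\ell$ & size of the local drift \\ \hline
$S^2=\sigma_\ell^2+B$ & error of one gradient \\ \hline
$V_0^2=(2-\delta_c)\sigma_\ell^2/(KP)$ & gradient noise in a buffer \\ \hline
$D=\big(f(x^0)-\E f(x^T)\big)/(\gamma T)$ & average decrease \\ \hline
\end{tabular}
\end{table}

Theorem III.7 of \cite{QAFeL}, with its $f(0)-f(x^T)$ read as $f(x^0)-\E f(x^T)$, claims that
\begin{equation} \label{eq:published}
G^2\le 4D+8a^2V_0^2+80h^2S^2+2L\gamma V_0^2
\end{equation}
whenever
\begin{equation} \label{eq:published-steps}
\begin{gathered}
\eta_g^2M+\Big(1+\frac{1-\delta_s}{K}\Big)\eta_\ell\eta_gL\le\frac1P,\\
80h^2\tau\le1,\qquad \eta_\ell\le\frac1{4L(P+1)}.
\end{gathered}
\end{equation}
The four terms in \eqref{eq:published} are the four printed terms, in the same order.

To state the correction, define the \emph{buffer mismatch}
\[
b^t\coloneqq\frac1K\sum_k\nabla F^t_k(x^t)-\nabla f(x^t),
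\]
and set
\begin{gather}
\beta^2\coloneqq\frac1T\sum_{t<T}\E\norm{\E[b^t\mid x^t]}^2,\qquad
\nu^2\coloneqq\frac1T\sum_{t<T}\E\norm{b^t}^2,\nonumber\\
W\coloneqq\nu^2+\frac{(1-\delta_c)B}{K},\qquad V^2\coloneqq V_0^2+W.
\end{gather}
Thus $\beta$ is the bias of the arrivals, and $W$ is the noise that heterogeneity creates through client selection and quantization.
For every schedule, Jensen's inequality gives $\beta^2\le\nu^2\le B$, and hence $W\le2B$.

\subsection{Convergence analysis for QAFeL}

\begin{theorem} \label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:last}, if $a\le1/8$ and $h\le1/4$, then
\begin{equation} \label{eq:main}
G^2\le 4D+8a^2V^2+20h^2S^2+2L\gamma V^2+4\beta^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For a random array $v=(v^t_{k,p})$ with $0\le t<T$, $1\le k\le K$ and $0\le p<P$, let
\[
\rms v^2\coloneqq\frac1{TKP}\sum_{t,k,p}\E\norm{v^t_{k,p}}^2 .
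\]
This is a Hilbert norm, with inner product $\ip\cdot\cdot$.
An array that lacks an index is constant in that index, so $G=\rms{\nabla f(x)}$.
All norms below are finite, since gradients grow at most linearly.

Write $x^{t+1}=x^t-\gamma u^t$, and remove noise and heterogeneity from the local gradients by setting
\begin{equation} \label{eq:z}
z^t_{k,p}\coloneqq\nabla f(x^t)+\nabla F^t_k(y^t_{k,p})-\nabla F^t_k(x^t).
\end{equation}
Let $U=\rms u$, $Z=\rms z$ and $R=\rms{z-\nabla f(x)}$.

\emph{Descent.}
Smoothness gives
$f(x^{t+1})\le f(x^t)-\gamma\langle\nabla f(x^t),u^t\rangle+\frac{L\gamma^2}2\norm{u^t}^2$.
Take expectations and average over $t$.
By Lemma~\ref{lem:noise} we may replace $u$ by $z+b$ in the inner product.
Since $2\ip{\nabla f(x)}{z}=G^2+Z^2-R^2$,
\begin{equation} \label{eq:descent}
G^2+Z^2\le2D+R^2+L\gamma U^2-2\ip{\nabla f(x)}{b}.
\end{equation}

\emph{Perturbation.}
By smoothness, $R\le L\rms{y_0-x}+L\rms{y-y_0}$, where $y_0=(y^t_{k,0})$.
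Lemma~\ref{lem:lag} and the Cauchy--Schwarz bound $\tau+2/\delta_s\le\sqrt{3M/2}$ show that the first term is at most $\sqrt{3/2}\,aU$.
The second is at most $h\rms g$, because
$\norm{y^t_{k,p}-y^t_{k,0}}^2\le\eta_\ell^2P\sum_{i<P}\norm{g^t_{k,i}}^2$.
Lemma~\ref{lem:noise} gives $U\le\sqrt2Z+V$ and $\rms g\le Z+S$.
Therefore
\begin{equation} \label{eq:R}
R\le(\sqrt3a+h)Z+\sqrt{3/2}\,aV+hS,
\end{equation}
where $\sqrt3a+h\le1/2$.

\emph{Cancellation.}
Square \eqref{eq:R}, using Cauchy--Schwarz with weights $\frac25,\frac12,\frac1{10}$:
\[
R^2\le\tfrac58Z^2+3a^2V^2+10h^2S^2 .
\]
Since $M\ge8$, we have $2\sqrt2L\gamma\le a\le\frac18$, so
\begin{align*}
L\gamma U^2&\le\tfrac18Z^2+aZV+L\gamma V^2\\
&\le\tfrac38Z^2+a^2V^2+L\gamma V^2 .
\end{align*}
When both bounds are inserted in \eqref{eq:descent}, $Z^2$ cancels:
\begin{equation} \label{eq:last}
G^2\le2D+(4a^2+L\gamma)V^2+10h^2S^2-2\ip{\nabla f(x)}{b}.
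\end{equation}
Conditioning on $x^t$ bounds the last term by $2G\beta\le\frac12G^2+2\beta^2$, which gives \eqref{eq:main}.
\end{IEEEproof}

The saving comes from \eqref{eq:z}.
Local drift is bounded by the local gradients themselves, through $Z$, and the descent step already supplies $Z^2$.
There is no need to compare the local gradients with $\nabla f$ at a stale model, which is what forces a recursion over local steps in \cite{QAFeL}.

\begin{corollary}[The published bound] \label{cor:published}
Under Assumptions~\ref{ass:first}--\ref{ass:last} and the step-size conditions \eqref{eq:published-steps}, inequality \eqref{eq:published} holds after adding $4\beta^2+2L\gamma W$ to its right side.
It holds exactly as published if
\begin{equation} \label{eq:condition}
2\beta^2+L\gamma W\le22h^2S^2,
\end{equation}
and in particular in each of the following cases:
\begin{enumerate}
\item the schedule is arbitrary and $B\le10h^2\sigma_\ell^2$, for instance $B=0$;
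\item $B$ is arbitrary, $\nu=0$ and $\delta_c=1$;
\item $B$ and $\delta_c$ are arbitrary, $\beta=0$ and $\eta_g\le11h$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first and third conditions in \eqref{eq:published-steps} give $h\le\frac{P}{4(P+1)}\le\frac14$ and
\[
a^2=\eta_g^2Mh^2\le\frac{h^2}P\le\frac{P}{16(P+1)^2}\le\frac1{64}.
\]
So Theorem~\ref{thm:main} applies, and $8a^2W\le16h^2S^2$.
The right side of \eqref{eq:main} minus that of \eqref{eq:published} is thus at most $4\beta^2+2L\gamma W-44h^2S^2$.
This proves the first two claims.
In Case 1, $L\gamma\le1/20$ bounds the left side of \eqref{eq:condition} by $2.1B\le21h^2\sigma_\ell^2$.
In Case 2 it is zero, and in Case 3 it is $\eta_ghW\le22h^2B$.
\end{IEEEproof}

We say that arrivals are \emph{independent} if the clients in each buffer are drawn independently from the distribution $(w_n)$, and independently of the schedule of earlier buffers.
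The weights need not be uniform, and staleness may depend on the client.

\begin{corollary}[Order of complexity] \label{cor:rate}
Let Assumptions~\ref{ass:first}--\ref{ass:last} hold, let arrivals be independent, and let $F^*\coloneqq f(x^0)-\inf f<\infty$.
Take $\eta_\ell=K^{-1}P^{-1/2}T^{-1/3}$ and $\eta_g=KT^{-1/6}$, as in \cite{QAFeL}.
For all sufficiently large $T$,
\begin{align*}
G^2\le{}&\underbrace{\frac{4F^*}{\sqrt{PT}}+\frac{2L(2-\delta_c)(\sigma_\ell^2+PB)}{K\sqrt{PT}}}_{\text{leading terms}}\\
&+\underbrace{\frac{20L^2P(\sigma_\ell^2+B)}{K^2T^{2/3}}}_{\text{local drift}}
+\underbrace{\frac{8L^2M(2-\delta_c)(\sigma_\ell^2+PB)}{KT}}_{\text{staleness and hidden state}} .
\end{align*}
\end{corollary}

\begin{IEEEproof}
Given $x^t$, the mismatch $b^t$ is an average of $K$ independent centered vectors.
Hence $\beta=0$, $\nu^2\le B/K$ and $V^2\le(2-\delta_c)(\sigma_\ell^2+PB)/(KP)$.
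Since $a,h\to0$, we may substitute this and $\gamma=\sqrt{P/T}$ in \eqref{eq:main}.
\end{IEEEproof}

These results have three consequences.
\begin{itemize}
\item For independent arrivals, the main conclusions of \cite{QAFeL} stand.
The rate is $\order{1/\sqrt T}$, while staleness and server quantization cost only $\order{1/T}$.
\item Heterogeneity enters the leading term, and not only the $T^{-2/3}$ term.
\item The condition $80h^2\tau\le1$ is unnecessary.
So is the restriction $\eta_g^2\le1/(PM)$, since Theorem~\ref{thm:main} constrains $\eta_g$ only through the product $\eta_g\eta_\ell$.
\end{itemize}

\section{Counterexamples and discussion} \label{sec:results}

We now show that \eqref{eq:published} does not follow from the assumptions of \cite{QAFeL}.

\subsection{Setup}
Take $d=1$ and four clients of equal weight, with
\[
F_1(x)=F_2(x)=\tfrac12x^2+x,\qquad F_3(x)=F_4(x)=\tfrac12x^2-x .
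\]
Then $f(x)=x^2/2$ and $L=1$, and every client satisfies $|F_n'-f'|^2=1=B$.
Use exact gradients, $P=1$, $x^0=0$, no server quantization and no staleness.
We may then take $\sigma_\ell=0$, $\delta_s=1$ and $\tau=1$.
Conditions \eqref{eq:published-steps} hold for $\eta_g=1/4$ and any $\eta_\ell\le1/9$, and then $\gamma=\eta_\ell/4$.
Since $x^0$ minimizes $f$, we have $D\le0$.
Thus \eqref{eq:published} would imply
\begin{equation} \label{eq:false}
G^2\le80\eta_\ell^2\quad\text{for every }T.
\end{equation}
Write $m_t=\E(x^t)^2$, so that $G^2$ is the average of $m_0,\dots,m_{T-1}$.

\subsection{Three counterexamples}

\subsubsection{Unequal Frequencies}
Let $K=3$ and $\delta_c=1$, and let the buffers alternate between $\{1,2,3\}$ and $\{1,2,4\}$.
Then $x^{t+1}=(1-\gamma)x^t-\gamma/3$, so $x^t=-\frac13(1-(1-\gamma)^t)$ and $G^2\to1/9=\beta^2$.
The limit is the same for $\gamma=T^{-1/2}$, so the rate in \cite[Corollary III.8]{QAFeL} also fails for this schedule.

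\subsubsection{Uniform Sampling}
Let $K=1$ and $\delta_c=1$, with independent uniform arrivals.
Then $\beta=0$, $W=\nu^2=1$ and
\[
m_{t+1}=(1-\gamma)^2m_t+\gamma^2 .
\]

\subsubsection{Full Participation}
Let every buffer contain all four clients, and let $Q_c$ multiply its input by $1/2$ or $3/2$ with equal probability.
Then $\delta_c=3/4$, $\beta=\nu=0$, $W=1/16$ and
\[
m_{t+1}=(1-\gamma)^2m_t+\gamma^2(m_t+1)/16 .
\]

In the last two examples $m_{t+1}\ge(1-2\gamma)m_t+\gamma^2W$, so $\liminf_{T}G^2\ge\gamma W/2\ge\eta_\ell/128$.
All three examples therefore contradict \eqref{eq:false} at $\eta_\ell=10^{-5}$.

\subsection{Discussion}
Letting $\eta_\ell\to0$ shows that no change of numerical constants can rescue \eqref{eq:published}.
The third example shows that even full, synchronous participation does not rescue it.
The examples isolate $\beta^2$ and the two summands of $W$ in turn.
They show that the added terms $4\beta^2$ and $2L\gamma W$ are each within a factor of four of the best possible.

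The faulty step is in the proof of \cite[Lemma A.2]{QAFeL}, which asserts
\[
\E\norm{\nabla f(x^t)-\nabla F^t_k(y^t_{k,p})}^2\le2L^2\,\E\norm{x^t-y^t_{k,p}}^2 .
\]
This omits the difference between $\nabla f$ and $\nabla F^t_k$.
At $t=p=0$ in our examples it reads $1\le0$.
It is valid for all pairs of points only if $\nabla F^t_k=\nabla f$, and in that case Corollary~\ref{cor:published} gives the published theorem in full.

\section{Conclusion}
In a norm on whole trajectories, the analysis of QAFeL reduces to one descent inequality and one linear bound on the perturbation.
The published guarantee omits an arrival bias and a noise term, both caused by heterogeneity.
Once they are restored, it holds for every schedule and for a larger range of step sizes.

\appendices
\section{Additional derivations} \label{app:lemmas}

Both lemmas use Assumptions~\ref{ass:first}--\ref{ass:last} and the notation of the proof of Theorem~\ref{thm:main}.
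Neither restricts the step sizes.
The first says that the hidden state acts as $2/\delta_s$ extra steps of staleness.

\begin{lemma} \label{lem:lag}
$\rms{y_0-x}\le(\tau+2/\delta_s)\gamma U$.
\end{lemma}

\begin{IEEEproof}
We may fix the schedule, since the squared inequality can then be averaged over schedules.
Let $\varepsilon_t^2=\E\norm{x^t-\hat x^t}^2$ and $\alpha_t^2=\E\norm{x^{t+1}-x^t}^2$, with $\varepsilon_t=\alpha_t=0$ for $t<0$.
Then $\varepsilon_0=0$ and $\rms\alpha=\gamma U$, and delaying either sequence does not increase its norm.

The vector $x^{t+1}-\hat x^{t+1}$ is the error of $Q_s$ on the input $x^{t+1}-\hat x^t$.
Hence, for every $t$,
\begin{equation} \label{eq:eps}
\varepsilon_{t+1}\le\sqrt{1-\delta_s}\,(\varepsilon_t+\alpha_t)\le(1-\delta_s/2)\varepsilon_t+\alpha_t .
\end{equation}
Taking norms gives $\rms\varepsilon\le(2/\delta_s)\rms\alpha$.
For a slot with staleness $i\le\tau$, the triangle inequality gives
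\[
\big(\E\norm{\hat x^{t-i}-x^t}^2\big)^{1/2}\le\varepsilon_{t-i}+\sum_{j=1}^i\alpha_{t-j}.
\]
By \eqref{eq:eps} the right side is non-decreasing in $i$, so we may replace $i$ by $\tau$ there.
Taking norms gives $\rms{y_0-x}\le\rms\varepsilon+\tau\rms\alpha$.
\end{IEEEproof}

\begin{lemma} \label{lem:noise}
We have $\ip{\nabla f(x)}{u}=\ip{\nabla f(x)}{z+b}$, and
\[
\rms g\le Z+S,\qquad U\le\sqrt2Z+V .
\]
\end{lemma}

\begin{IEEEproof}
One bar denotes the average over $p$, and two bars the average over $k$ and $p$.
Let $e=g-z$, that is,
\[
e^t_{k,p}=\big(\nabla F^t_k(x^t)-\nabla f(x^t)\big)+\big(g^t_{k,p}-\nabla F^t_k(y^t_{k,p})\big).
\]
Fix $t$, and condition on the schedule and on $x^s,\hat x^s$ for $s\le t$.
The seeds of buffer $t$ are independent of these, since its updates have not yet been applied.
The first bracket is now constant, with average $b^t$.
The second brackets, in lexicographic order of $(k,p)$, are martingale differences of variance at most $\sigma_\ell^2$.
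So $\bar{\bar e}^{\,t}$ has conditional mean $b^t$, and orthogonality gives
\begin{equation} \label{eq:orth}
\rms e^2\le S^2,\quad
\rms{\bar e}^2\le B+\frac{\sigma_\ell^2}P,\quad
\rms{\bar{\bar e}}^2\le\nu^2+\frac{\sigma_\ell^2}{KP}.
\end{equation}
In particular, $\rms g\le Z+S$.

Next, $u^t=\frac1{KP\eta_\ell}\sum_kQ_c(P\eta_\ell\,\bar g^t_k)$.
If we condition on the gradients of buffer $t$ as well, the $K$ quantization errors are independent and centered.
Then $u^t$ has mean $\bar{\bar g}^{\,t}=\bar{\bar z}^{\,t}+\bar{\bar e}^{\,t}$, which proves the identity.
Moreover, $U\le\mathcal N(g)$ for the seminorm
\[
\mathcal N(v)\coloneqq\Big(\rms{\bar{\bar v}}^2+\frac{1-\delta_c}K\rms{\bar v}^2\Big)^{1/2}.
\]
Averaging does not increase $\rms\cdot$, so $\mathcal N(z)\le\sqrt2Z$.
By \eqref{eq:orth}, $\mathcal N(e)\le V$.
Hence $U\le\mathcal N(z)+\mathcal N(e)\le\sqrt2Z+V$.
\end{IEEEproof}

\section{Periodic arrivals} \label{app:balanced}

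This appendix is not needed for the main result.
When clients report at fixed but different speeds, single buffers may be biased although longer windows are not.
Call the schedule \emph{$H$-balanced} if $H$ divides $T$ and every Client $n$ supplies a fraction $w_n$ of the updates in each window $jH\le t<(j+1)H$.

\begin{proposition} \label{prop:balanced}
In the setting of Theorem~\ref{thm:main}, let the schedule be $H$-balanced and let $L\gamma H\le1/48$.
Then \eqref{eq:main} holds with $48L\gamma HS^2$ in place of $4\beta^2$.
In particular, if $H$ is fixed and $f$ is bounded below, the step sizes of Corollary~\ref{cor:rate} give $G^2=\order{1/\sqrt T}$.
\end{proposition}

\begin{IEEEproof}
The field $b_t(\cdot)=\frac1K\sum_k\nabla F^t_k-\nabla f$ is $2L$-Lipschitz and bounded by $S$.
Hence $\varphi_t(x)=\langle\nabla f(x),b_t(x)\rangle$ satisfies
\[
|\varphi_t(x)-\varphi_t(x')|\le L\norm{x-x'}\,\big(2\norm{\nabla f(x)}+S\big).
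\]
Apply this with $x=x^t$ and $x'=x^{t'}$, where $t'$ is the first step of the window containing $t$.
The values $\varphi_t(x^{t'})$ sum to zero over each window, and $\rms{x^t-x^{t'}}\le H\gamma U$.
By Cauchy--Schwarz,
\[
|\ip{\nabla f(x)}{b}|\le L\gamma HU(2G+S).
\]
Since $V\le\sqrt2S$, inequality \eqref{eq:R} gives $Z\le G+R\le G+(Z+S)/2$.
Thus $Z\le2G+S$ and $U\le3(G+S)$.
The last term of \eqref{eq:last} is therefore at most
$24L\gamma H(G^2+S^2)\le\frac12G^2+24L\gamma HS^2$, and the bound follows.
\end{IEEEproof}

\end{document}
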